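# Regret against Every Consistent Ranking Policy in a Growing Digital Library

Claude

*Autonomous unpublished manuscript*

## Abstract

A search engine orders a list of items, the user clicks on one, and the engine pays the negative log-probability of having ranked that item first. Existing regret guarantees for this K-L cost compare the engine with logistic policies. These policies are *consistent*: the probability that one item precedes another does not depend on the rest of the list. We ask whether an engine can compete with every consistent policy.

For $N$ items, lists of length at most $m$, and $mN\log N\ll T\le\binom Nm$ queries, we show that the optimal average regret is $\log(m/2)+o(1)$. We also find the exact constant when consistency is imposed on groups of $k$ items. For long lists it vanishes precisely when $k\gg\sqrt m$. Against all distributions over orderings of the library, the minimax regret is $\Theta(\sqrt{mNT\log N})$ when $m\le N^{1-\delta}$. These results give the critical growth rates for a dynamic library. Finally, a polynomial-time algorithm attains the constant $\log(m/2)$.

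## 1 Introduction

Users of a digital library arrive one at a time. Each query selects a list of relevant items, the engine orders the list, and the user clicks on a favorite. Delage [7] modeled this as an online decision problem with random rankings and a K-L divergence cost. His NoRegret KLRank algorithm performs, in the long run, as well as the best fixed policy from a logistic family, even as the library grows.

One argument given in [7] for the logistic family is that its policies are consistent. Consistency is a much weaker assumption than the logistic form. For instance, it holds for any population of users who each have their own ordering of the library. It is therefore natural to ask how much of the regret guarantee survives when the competing policy is only required to be consistent.

In this paper, we answer this question at every level of consistency. Call a policy $k$-consistent if the law of the relative order of any $k$ items is independent of the list. Over a wide range of parameters, we prove that the minimax regret against these policies is

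$$\Theta\Big(T\log\Lambda_{m,k}+\sqrt{mNT\log N}\Big),$$

and that the coefficient of the linear term is exact. Here $\Lambda_{m,k}$ is the value of a small linear program. It equals $m/2$ for $k=2$, equals $1$ for $k\ge m$, and always lies within $1$ of $m/\lfloor (k+1)^2/4\rfloor$.

In Section 2, we discuss earlier work. Section 3 introduces $\Lambda_{m,k}$ and determines how much consistency can cost a policy. Section 4 contains the regret bounds, first for a static library and then for a growing one. Section 5 gives an efficient algorithm for pairwise consistency.

## 2 Related Work

Regret against logistic policies has been studied closely since [7]. Hazan *et al.* [10] showed that proper online logistic regression cannot have logarithmic regret without an exponential dependence on the parameter norm. Foster *et al.* [8] removed that dependence with an improper learner. These results do not cover competitors outside the logistic family.

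Kleinberg *et al.* [12] obtained the optimal regret $\Theta(\sqrt{NT\log N})$ against the best ordering of $N$ sleeping experts. Hazan *et al.* [9] gave an efficient algorithm for lists of length two. Both guarantees concern bounded linear losses, for which a distribution over orderings is never better than the best single ordering. Under the K-L cost, a single ordering pays infinity at its first miss, and the difficulty lies in competing with mixtures. The general bounds for mixtures in [5, 16] depend polynomially on the number of useful experts or on likelihood ratios, and both can be very large here. Smoothing exponentiated gradient gives a $T^{3/4}$ rate [16].

Distributions over orderings are known as random utility models [1]. Chierichetti *et al.* showed that they can be approximated with $\tilde\Theta(N^2)$ bits [4], and that lists of size $\Theta(\sqrt N)$ are necessary and sufficient to determine their choice probabilities up to a constant error [3]. The second result is the closest precedent for our threshold $k\approx\sqrt m$. Neither paper considers regret or the K-L cost, which is sensitive to relative errors in small probabilities.

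Several of our tools are borrowed. Kesselheim *et al.* [11] studied random orders that are uniform on every $k$ items and related them to moments. They also observed that an order and its reverse suffice for $k=2$. Bounding a probability through a polynomial moment problem follows Linial and Nisan [14] and Peled *et al.* [17]. Our upper bound uses Maurey's sampling argument [18] with add-one smoothing, and our lower bound uses binary search as in Littlestone [15].

## 3 A Model of Consistent Random Ranking

Let $\mathcal L$ be a library of $N\ge2$ items. As in the running example of [7], a policy depends on a query only through its list. A *policy* $\mu$ assigns to every nonempty $S\subseteq\mathcal L$, including $\mathcal L$ itself, a distribution $\mu_S$ over the orderings of $S$. Write $p_\mu(i\mid S)$ for the probability that $i$ comes first. The K-L cost of a click on $i$ is $-\log p_\mu(i\mid S)$ [7, Section 3.2]. Logarithms are natural unless a base is shown.

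### 3.1 Levels of Consistency

A policy is *$k$-consistent* if $\mu_S$ induces the distribution $\mu_A$ on every $A\subseteq S$ with $|A|\le k$. The property in [7] is the case $k=2$. For $k=\infty$, the policy draws an ordering of the library from $\mu_{\mathcal L}$ and restricts it to the list. We call such a policy *fully consistent*. Logistic policies and their mixtures are fully consistent.

Define

$$\Lambda_{m,k}=\min\Big\{\sum_{r=0}^{m-1}f(r)\ :\ \deg f<k,\ \ f(0)\ge1,\ \ f(1),\dots,f(m-1)\ge0\Big\},\tag{1}$$

where $f$ ranges over real polynomials, and let $f_m$ be a minimizer. This value is nondecreasing in $m$ and equals $1$ when $k\ge m$. For an ordering $\sigma$, let $r_\sigma(i,S)$ be the number of items of $S$ that precede $i$.

**Lemma 3.1.** *If $\mu$ is $k$-consistent, $i\in S$, $|S|\le m$, and $f$ is feasible in (1), then*

$$p_\mu(i\mid S)\le\mathbb E_{\sigma\sim\mu_{\mathcal L}}f(r_\sigma(i,S)).$$

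*Proof.* Feasibility gives $p_\mu(i\mid S)\le\mathbb E_{\sigma\sim\mu_S}f(r_\sigma(i,S))$. For $a<k$, the number $\binom{r_\sigma(i,S)}a$ counts the $a$-subsets of $S\setminus\{i\}$ whose members all precede $i$. Each such event involves at most $k$ items, so it has the same probability under $\mu_S$ and $\mu_{\mathcal L}$. Finally, $f(r)$ is a linear combination of the polynomials $\binom ra$ with $a<k$. □

**Lemma 3.2.** *For $i\in S$ and $|S|\le m$, there is a distribution $\nu_{S,i}$ over orderings of $S$ that is uniform on every set of at most $k$ items and ranks $i$ first with probability at least $\Lambda_{m,k}/m$.*

*Proof.* By adding dummy items and deleting them afterwards, we may assume $|S|=m$. The dual of (1) provides a distribution $\rho$ on $\{0,\dots,m-1\}$ with $\rho(0)=\Lambda_{m,k}/m$ whose moments of order less than $k$ are those of the uniform distribution. Draw $r\sim\rho$, put $i$ in position $r+1$, and arrange the other items uniformly.

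Any set that avoids $i$ is uniformly ordered. Now consider $i$ together with $a<k$ other items, and fix an order of them in which $c$ items precede $i$. Given $r$, this order has probability

$$\binom rc\binom{m-1-r}{a-c}\frac{(m-1-a)!}{(m-1)!}.$$

This is a polynomial in $r$ of degree $a$. Its mean is therefore the same as for uniform $r$, which yields a uniform ordering of $S$. □

The next result, proved in Appendix A, evaluates the constant.

**Proposition 3.3.** *Let $Q_k=\lfloor(k+1)^2/4\rfloor$. For $1\le k<m$,*

$$\max\Big\{\frac m{Q_k},\ 1+2^{-k^2/(m-1)}\Big\}\le\Lambda_{m,k}\le\frac1{1-e^{-Q_k/m}}\le1+\frac m{Q_k}.$$

*Moreover, $\Lambda_{m,2}=m/2$ for all $m\ge2$.*

### 3.2 The K-L Cost of Being Consistent

Given a record of lists and clicks, compare the least average cost of a $k$-consistent policy with that of an unrestricted policy. The *price of $k$-consistency* is the supremum of the difference, over all libraries and all records with lists of length at most $m$.

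**Theorem 3.4.** *For $m\ge2$, the price of $k$-consistency is $\log(m/\Lambda_{m,k})$. It equals $\log2$ for $k=2$, and tends to $\log Q_k$ as $m\to\infty$ with $k$ fixed.*

*Proof.* Given any policy $\mu$, replace $\mu_S$ by $\sum_ip_\mu(i\mid S)\nu_{S,i}$ when $|S|\le m$, and by the uniform distribution otherwise. The result is $k$-consistent. By Lemma 3.2, the cost of each click increases by at most $\log(m/\Lambda_{m,k})$.

Conversely, let each $m$-subset $S$ appear once, with an independent uniform click $i_S$. An unrestricted policy can achieve cost zero. For each ordering $\sigma$, the variables $f_m(r_\sigma(i_S,S))$ are independent, lie in $[0,m]$, and have mean $\Lambda_{m,k}/m$. Let $N\to\infty$, so that $\log N!=o\big(\binom Nm\big)$. Hoeffding's inequality and a union bound give a record on which these variables average at most $\Lambda_{m,k}/m+o(1)$ for every $\sigma$. By Lemma 3.1 and Jensen's inequality, every $k$-consistent policy then has average cost at least $\log(m/\Lambda_{m,k})-o(1)$. □

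**Practical Example (Part 1).** *Choose an arbitrary favorite in every list. Place it first or last according to a fair coin, and shuffle the other items. Every pair is now ordered uniformly, so the policy is consistent in the sense of [7]. Yet it ranks each favorite first half of the time, however long the lists are.*

## 4 Regret against Consistent Policies

At time $t$, an algorithm receives a list $S_t$ with $|S_t|\le m$ and chooses a random ranking of it. Let $q_t(i)$ be the probability that it ranks $i$ first. It then observes the click $i_t$. Its regret is

$$\sum_{t=1}^T\log\frac1{q_t(i_t)}\ -\min_{\mu\ k\text{-consistent}}\ \sum_{t=1}^T\log\frac1{p_\mu(i_t\mid S_t)}.$$

Let $\mathcal R_k(N,m,T)$ be the infimum over algorithms of the worst-case regret over sequences. For algorithms with internal randomness we take the expected regret. The algorithm need not be consistent itself, a requirement we return to in Proposition 4.4. Lists of length one cost nothing, so they can be used to pad a sequence.

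### 4.1 Finite Horizon Bounds for a Fixed Library

For an ordering $\sigma$ of the library, define a probability vector on each list $S$ by

$$g_\sigma(i\mid S)=f_{|S|}(r_\sigma(i,S))/\Lambda_{|S|,k}.$$

Our algorithm, shown in Table 1, averages over committees of orderings.

**Table 1: Committee Ranking Algorithm**

> - A committee $C=(\sigma_1,\dots,\sigma_K)$, with $K\ge0$, has prior weight $2^{-K-1}(N!)^{-K}$ and predicts
> $$e_C(i\mid S)=\frac{1+\sum_{a=1}^Kg_{\sigma_a}(i\mid S)}{|S|+K}.$$
> - For $t=1,2,\dots$:
>   1. Receive $S_t$, and let $q_t$ be the weighted average of the vectors $e_C(\cdot\mid S_t)$.
>   2. Draw the first item from $q_t$ and order the others arbitrarily.
>   3. Observe $i_t$, multiply each weight by $e_C(i_t\mid S_t)$, and normalize.

**Theorem 4.1.** *For all $k$ and $T$, Committee Ranking has regret at most*

$$T\log\Lambda_{m,k}+2\sqrt{mNT\log N}+\log2 .$$

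*If $T\le\binom Nm$, then $\mathcal R_k(N,m,T)\ge T\log\Lambda_{m,k}$.*

*Proof.* Let $G_1,\dots,G_K\in[0,1]$ be independent with common mean $\bar g>0$. Since $x^G\le1-G+Gx$,

$$\mathbb E\frac1{1+\sum_aG_a}=\int_0^1\prod_a\mathbb E\,x^{G_a}\,dx\le\int_0^1(1-\bar g+\bar gx)^Kdx\le\frac1{(K+1)\bar g}.$$

Fix a sequence and a $k$-consistent policy $\mu$ of finite cost. Draw $\sigma_1,\dots,\sigma_K$ independently from $\mu_{\mathcal L}$, and take $G_a=g_{\sigma_a}(i_t\mid S_t)$. Lemma 3.1 gives $\bar g\ge p_\mu(i_t\mid S_t)/\Lambda_{m,k}$. By Jensen's inequality,

$$\mathbb E\log\frac{p_\mu(i_t\mid S_t)}{e_C(i_t\mid S_t)}\le\log\Lambda_{m,k}+\log\frac{m+K}{K+1}\le\log\Lambda_{m,k}+\frac m{K+1}.$$

Hence some committee of size $K$ has total cost exceeding that of $\mu$ by at most $T$ times the right-hand side.

The product $\prod_tq_t(i_t)$ is the prior average of $\prod_te_C(i_t\mid S_t)$. The algorithm's cost therefore exceeds that committee's cost by at most $\log(2^{K+1}(N!)^K)\le\log2+KN\log N$. Taking $K=\lfloor\sqrt{mT/(N\log N)}\rfloor$ proves the upper bound.

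For the lower bound, present $T$ distinct lists of length $m$ with independent uniform clicks. Every algorithm pays at least $T\log m$ in expectation. The policy that uses $\nu_{S_t,i_t}$ on $S_t$ and the uniform distribution on all other sets is $k$-consistent. It pays at most $T\log(m/\Lambda_{m,k})$. □

The second term of the upper bound is also necessary, including its logarithm.

**Theorem 4.2.** *If $m\ge2$, $N\ge32m$, and $mN\log(N/m)\le T\le\binom Nm$, then*

$$\mathcal R_\infty(N,m,T)\ge\frac1{80}\sqrt{mNT\log(N/m)}.$$

The proof is in Appendix B. It draws the clicks from the competing policy itself, so the bound does not rely on misspecification. Fully consistent policies are $k$-consistent for every $k$, so the two theorems combine as follows.

**Corollary 4.3.** *Fix $\delta>0$. If $2\le m\le\min\{N^{1-\delta},N/32\}$ and $mN\log N\le T\le\binom Nm$, then for every $k$,*

$$\mathcal R_k(N,m,T)=\Theta\Big(T\log\Lambda_{m,k}+\sqrt{mNT\log N}\Big),$$

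*with constants that depend only on $\delta$.*

An engine can also be fully consistent itself, at an additional cost of less than four nats per query.

**Proposition 4.4.** *There is an algorithm that commits to a fully consistent policy before each query and has regret at most $T\log(44\Lambda_{m,k})+2\sqrt{mNT\log N}+\log2$ for all $k$ simultaneously.*

*Proof.* Let a committee use each of its $K$ orderings with probability $1/(m+K)$, and a uniform ordering of the library otherwise. Mixtures of these policies are fully consistent. If $n_i$ members rank $i$ first in $S$, the committee does so with probability at least $(1+n_i)/(m+K)$. The proof of Theorem 4.1 for $k=\infty$ therefore applies. It remains to find, for each $k$-consistent $\mu$ with $k$ finite, a fully consistent $\nu$ such that $p_\mu\le44\Lambda_{m,k}\,p_\nu$ on lists of length at most $m$.

Let $s=\lceil k/2\rceil$ and $v=\min\{1,s^2/m\}$. Put $f(r)=\big(\sin(s\phi)/(s\sin\phi)\big)^4$, where $\sin^2\phi=r/m$. This is a polynomial in $r$ of degree $2s-2<k$. It satisfies $f(0)=1$ and $0\le f(r)\le\min\{1,(vr)^{-2}\}$ for $0<r\le m$.

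To sample from $\nu$, draw $\sigma\sim\mu_{\mathcal L}$ and $U$ uniform on $[0,v]$. Mark each item independently with probability $U$, and move the marked items to the front in their existing order. Since $(1-u)^r\ge1/e$ for $u\le1/(r+1)$, an item with $r$ predecessors in $S$ comes first with probability at least

$$\mathbb E\,[U(1-U)^r]\ge\frac{\min\{v,1/(r+1)\}^2}{2ev}\ge\frac v{8e}f(r).$$

Lemma 3.1 gives $p_\mu\le(8e/v)\,p_\nu$. Finally, $Q_k\le2s^2$ and $\Lambda_{m,k}\ge\max\{1,m/Q_k\}$ imply $1/v\le2\Lambda_{m,k}$, and $16e<44$. □

**Practical Example (Part 2).** *Take lists of 100 items and a horizon with $N\log N\ll T\le\binom N{100}$, and let $N\to\infty$. Uniform ranking costs $\log100\approx4.61$ per query. Against pairwise consistent policies, the optimal average regret is $\log50\approx3.91$. It is about $3.2$ for $k=3$, and is below $0.01$ for $k\ge43$.*

### 4.2 Long Term Bounds for Growing Libraries

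Suppose now that the library at time $t$ is $\mathcal L_t=\{1,\dots,\lceil t^\gamma\rceil\}$ for some $\gamma>0$, and that $S_t\subseteq\mathcal L_t$. Let $V_k(T)$ be the minimax regret against $k$-consistent policies on $\mathcal L_T$.

Committee Ranking needs no restarts. When an item arrives, it is inserted at an independent uniform position in every ordering of every committee. This gives the same predictions as running the algorithm on $\mathcal L_T$ from the start. The upper bound of Theorem 4.1 thus holds at every $T$ with $N=|\mathcal L_T|$.

**Theorem 4.5.** *(a) For fixed $m\ge2$ and $k$,*

$$\lim_{T\to\infty}\frac{V_k(T)}T=\begin{cases}0&\text{if }\gamma<1/m,\\ \log\Lambda_{m,k}&\text{if }1/m<\gamma<1,\\ \log m&\text{if }\gamma\ge1.\end{cases}$$

*(b) If lists may have any length, then $V_\infty(T)=o(T)$ if and only if $\gamma<1/2$.*

*Proof.* (a) If $\gamma<1/m$, there are at most $M=|\mathcal L_T|^m=o(T)$ possible lists. Run Laplace's add-one rule separately on each. On a list seen $n$ times, its regret against any fixed click distribution is at most $m\log(n+1)$ [2, Chapter 9]. By concavity, the total is at most $mM\log(1+T/M)=o(T)$.

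If $1/m<\gamma<1$, Theorem 4.1 gives the upper bound. For the lower bound, fix $\epsilon>0$ and pad the first $\lceil\epsilon T\rceil$ rounds. For large $T$, the library then has more than $T$ subsets of size $m$. Apply the lower bound of Theorem 4.1 to the remaining rounds and let $\epsilon\to0$.

If $\gamma\ge1$, uniform ranking gives the upper bound. After the same padding, choose $m^h\ge\epsilon T/m$ items, with $h$ an integer, and let uniformly random clicks drive an $m$-way merge sort. To merge $m$ sorted runs of length $L$, present their $m$ heads and move the clicked item to the output. This can be repeated $L$ times, after which the merge is completed arbitrarily. In total there are $hm^{h-1}$ available queries, which exceeds $T$ for large $T$. The final ordering ranks every clicked item first in its list and has cost zero. The algorithm pays at least $\log m$ per query in expectation.

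(b) For $\gamma<1/2$, apply Theorem 4.1 with $m=N$. For $\gamma\ge1/2$, pad the first half of the rounds. Then apply Theorem 4.2 to the second half with $N=\lfloor\sqrt{T/2}\rfloor$ and $m=\lfloor N/32\rfloor$. Its hypotheses hold for large $T$, and it gives regret $\Omega(T)$. □

**Practical Example (Part 3).** *When a query returns all articles on a broad topic, lists grow in proportion to the library. Delage suggested adding items at a rate below $\sqrt T$, so that his bounded logistic policies remain expressive. By Theorem 4.5(b), the same exponent is the exact limit for any algorithm that competes with all distributions over orderings.*

## 5 An Efficient Algorithm for Pairwise Consistency

Committee Ranking is not computationally efficient. For $k=2$, the optimal constant can be reached in polynomial time by using the following result.

**Proposition 5.1** (Hazan *et al.* [9]). *Consider $T$ rounds in which a pair of items is presented and one of them wins. There is a polynomial-time algorithm that predicts the winner with a probability, and whose total absolute loss exceeds that of any fixed ordering by at most $G=O(\sqrt{NT\log^3N})$.*

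The same bound holds on shorter sequences. Indeed, a sequence can be extended by outcomes that agree with the competing ordering, and this cannot reduce the regret.

We use this algorithm as a subroutine. Given $S_t$ with $|S_t|\ge2$, obtain its current predictions $w_{ij}=1-w_{ji}$ that $i$ beats $j$, for all pairs in $S_t$, without changing its state. With $\eta=\sqrt{G/(2T)}$, set

$$u_t(i)=\frac1{|S_t|-1}\sum_{j\in S_t\setminus\{i\}}w_{ij},\qquad q_t(i)=\frac{u_t(i)+\eta}{|S_t|(1/2+\eta)}.$$

This is a probability vector because $\sum_iu_t(i)=|S_t|/2$. After the click, draw $J$ uniformly from $S_t\setminus\{i_t\}$. With probability $\eta/(u_t(i_t)+\eta)$, give the subroutine the outcome "$i_t$ beats $J$".

**Theorem 5.2.** *For $m\ge2$ and every sequence, the expected regret of this algorithm against 2-consistent policies is at most*

$$T\log(m/2)+O\big(N^{1/4}T^{3/4}\log^{3/4}N\big).$$

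*Proof.* Fix a 2-consistent policy $\mu$, and ignore lists of length one. Write $u_t=u_t(i_t)$, and let $v_t$ be the probability that $i_t$ precedes $J$ under $\mu_{\mathcal L}$. Consistency gives $p_\mu(i_t\mid S_t)\le v_t$. Hence

$$\log\frac{p_\mu(i_t\mid S_t)}{q_t(i_t)}\le\log\frac m2+\log(1+2\eta)+\log\frac{v_t+\eta}{u_t+\eta}\le\log\frac m2+2\eta+\frac{v_t-u_t}{u_t+\eta}.$$

Averaging Proposition 5.1 over $\sigma\sim\mu_{\mathcal L}$ and over the algorithm's randomness gives

$$\mathbb E\sum_t\frac{\eta\,(v_t-u_t)}{u_t+\eta}\le G.$$

The expected regret is thus at most $T\log(m/2)+2\eta T+G/\eta=T\log(m/2)+2\sqrt{2GT}$. □

Restarting at powers of two, with the library size at the end of each cycle, attains the optimal limit $\log(m/2)$ in Theorem 4.5(a) for all $1/m<\gamma<1$.

## 6 Conclusion

We asked whether consistency alone supports a no-regret guarantee for the K-L cost. In a large library, pairwise consistency does not once lists have three items. The best worst-case guarantee improves on that of uniform ranking by exactly one bit per query. Consistency on groups much larger than $\sqrt m$ makes the linear term negligible, and full consistency leaves a regret of order $\sqrt{mNT\log N}$.

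Two questions remain open. When $m=N^{1-o(1)}$, our bounds on the second term differ by a factor of up to $\sqrt{\log N}$. We also do not know how closely efficient algorithms can approach these bounds for $k>2$.

## A Proof of Proposition 3.3

Write $k=2s-1+\beta$ with $\beta\in\{0,1\}$, so that $Q_k=s(s+\beta)$.

**First lower bound.** For $f$ feasible in (1), let $F(x)=\mathbb Ef(\mathrm{Bin}(m-1,x))$. This polynomial has degree less than $k$ and is nonnegative on $[0,1]$. It satisfies $F(0)\ge1$ and $\int_0^1F=\frac1m\sum_rf(r)$.

Use the $s$-point Radau rule on $[0,1]$ if $\beta=0$, and the $(s+1)$-point Lobatto rule if $\beta=1$. The rule has positive weights, is exact in degree $k-1$, and puts weight $1/Q_k$ at $0$ [6, Section 2.7]. Hence $\sum_rf(r)\ge m/Q_k$. This argument does not need $k<m$. For $k=2$, equality is attained by $f(r)=1-r/(m-1)$.

**Upper bound.** Let $w(r)=(1-r/(m-1))^\beta$. The Hahn polynomials $H_j$ with parameters $(0,\beta,m-1-\beta)$ have degree $j$, satisfy $H_j(0)=1$, and obey [13, Section 9.5]

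$$\sum_{r=0}^{m-1}w(r)H_j(r)H_l(r)=\frac{\delta_{jl}}{c_j},\qquad c_j=\frac{(2j+1+\beta)\,(m-1)!\,(m-1-\beta)!}{(m+j)!\,(m-1-\beta-j)!},$$

for $0\le j,l\le m-1-\beta$. Define

$$P_j=\prod_{i=1}^j\frac{m-\beta-i}{m-1+i}.$$

Then $P_j-P_{j+1}=P_j\,(2j+1+\beta)/(m+j)=c_j$. The polynomial $g=\sum_{j<s}c_jH_j/(1-P_s)$ therefore has $g(0)=1$. Thus $f=wg^2$ is feasible, and orthogonality gives $\sum_rf(r)=1/(1-P_s)$.

Using $\log(x/y)\ge2(x-y)/(x+y)$ for $x\ge y>0$, we obtain

$$-\log P_s\ge\sum_{i=1}^s\frac{2i-1+\beta}m=\frac{Q_k}m.$$

The last inequality of the proposition follows from $e^x\ge1+x$.

**Second lower bound.** Now take $H_j,c_j,P_j$ with $\beta=0$, whatever the parity of $k$, and let $\psi=\sum_{j=k}^{m-1}c_jH_j$. This function is orthogonal to all polynomials of degree less than $k$, and $\psi(0)=\sum_r\psi(r)^2=P_k$. In particular, $|\psi(r)|\le\sqrt{P_k}$ for $0\le r<m$. Every feasible $f$ therefore satisfies

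$$\sum_rf(r)=\sum_rf(r)\Big(1+\frac{\psi(r)}{\sqrt{P_k}}\Big)\ge1+\sqrt{P_k}.$$

We have $-\log P_k=2\sum_{i\le k}\operatorname{artanh}\frac{2i-1}{2m-1}$. Since $\operatorname{artanh}(y)/y$ increases and $\sum_{i\le k}(2i-1)=k^2$, the ratio $-\log P_k/k^2$ increases with $k$. At $k=m-1$ we have $1/P_k=\binom{2m-2}{m-1}\le4^{m-1}$. Hence $P_k\ge4^{-k^2/(m-1)}$ for all $k<m$. □

## B Proof of Theorem 4.2

We construct a uniform mixture of $K$ orderings, each hiding of order $N\log(N/m)$ random bits. A list will test one new bit in about $m/2$ orderings at once. Repeating the list $K$ times will force constant regret for each of these bits.

**The competing policy.** Suppose first that $m\ge3$, and set

$$j=\lfloor m/2\rfloor,\qquad b=m-1-j,\qquad h=\lfloor\log_2(N/(2m))\rfloor.$$

Then $m/4\le b\le m/2$ and $b2^h\le N/4$. The library therefore contains the following disjoint sets:

- a set $Z$ of $z=\lceil N/2\rceil$ *keys*;
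- a set $X$ of $\lfloor N/4\rfloor$ *probes*;
- *rulers* $Y_1,\dots,Y_b$, each an ordered set of $2^h-1$ items.

Let

$$D=b|X|h,\qquad M=\min\Big\{\big\lfloor\sqrt{T/D}\big\rfloor,\binom zj\Big\},\qquad K=Mb,$$

and choose distinct $j$-subsets $B_1,\dots,B_M$ of $Z$.

For $u\le M$ and $a\le b$, the ordering $\sigma_{u,a}$ lists first $Z\setminus B_u$, then $Y_a\cup X$, and then all remaining items. In the middle part, each probe is placed in one of the $2^h$ gaps of $Y_a$, counting the two ends. These gaps are uniform and independent over all $u$, $a$ and probes. Every other choice of order is fixed in advance. Let $\mu$ be the fully consistent policy that chooses uniformly among these $K$ orderings.

**The queries.** For each $u\le M$ and $x\in X$, run $h$ successive phases. In phase $l$, let $y_a\in Y_a$ be the item examined at step $l$ of a binary search for the gap of $x$ in $\sigma_{u,a}$. Let $\xi_a\in\{0,1\}$ indicate that $y_a$ precedes $x$ in that ordering. Present the list

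$$S=B_u\cup\{x,y_1,\dots,y_b\}$$

$K$ times, with clicks drawn independently from $p_\mu(\cdot\mid S)$.

If $u'\ne u$, the first item of $S$ under $\sigma_{u',a}$ is a key in $B_u\setminus B_{u'}$, and it does not depend on the random gaps. Under $\sigma_{u,a}$, the first item is $y_a$ if $\xi_a=1$, and $x$ otherwise. The click distribution thus depends only on $S$ and $\xi=(\xi_1,\dots,\xi_b)$, and

$$p_\mu(y_a\mid S)=\xi_a/K.$$

There are $M|X|h$ phases. They use $M^2D\le T$ rounds, and we pad the rest.

**Regret in one phase.** Condition on the bits and clicks of all earlier phases, and on the algorithm's internal randomness. This determines $S$ and leaves $\xi$ uniform on $\{0,1\}^b$. The algorithm's expected cost in the phase is at least the entropy of the clicks. The expected cost of $\mu$ is their entropy given $\xi$. The expected regret is therefore at least the mutual information

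$$I(\xi;\text{clicks})\ge\sum_{a=1}^bI(\xi_a;C_a),$$

where $C_a$ indicates that $y_a$ is clicked during the phase. The inequality uses the independence of the $\xi_a$.

Now $C_a=1$ implies $\xi_a=1$, and $\mathbb P(C_a=1)=\frac12\big(1-(1-1/K)^K\big)\ge\frac14$. Hence $I(\xi_a;C_a)\ge\frac14\log2>\frac16$. Summing over the phases gives expected regret at least $MD/6$.

**The parameters.** Since $N\ge32m$, we have $|X|\ge N/5$ and $h\ge\max\{4,\frac12\log_2(N/m)\}$. Consequently $D\ge mN/5$ and

$$\tfrac1{40}\,mN\log(N/m)\le D\le mN\log(N/m)\le T.\tag{2}$$

Vandermonde's identity and the log-concavity of binomial coefficients give

$$T\le\binom{2z}m\le(m+1)\binom zj\binom z{m-j}\le(m+1)z\binom zj^2\le4D\binom zj^2 .$$

Thus $M\ge\frac12\sqrt{T/D}$. The expected regret is at least $\sqrt{TD}/12$, which by (2) is at least $\frac1{80}\sqrt{mNT\log(N/m)}$.

**Lists of length two.** For $m=2$, use no keys, keep the same probes, and set

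$$b=1,\qquad h=\lfloor\tfrac12\log_2N\rfloor-1,\qquad D=|X|h,\qquad K=M=\big\lfloor\sqrt{T/D}\big\rfloor.$$

Give each of the $M$ orderings its own ruler. Since $N\ge64$, we have $h\ge\max\{2,\frac14\log_2N\}$, and (2) still holds. Also $T\le N^2/2$ and $D\ge2N/5$, so $M2^h\le\sqrt{5N/4}\cdot\sqrt N/2<3N/4$. The rulers therefore fit in the library.

A phase presents $\{x,y\}$ with $y$ taken from ruler $u$. Every ordering other than the $u$-th ranks $x$ first, so $y$ is again clicked with probability $\xi_1/K$. The same analysis gives expected regret at least $MD/6\ge\sqrt{TD}/12$. □
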